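# A DIMENSION BARRIER FOR TUNNELING METHODS FOR MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a tunneling method becomes globally convergent if it keeps all of its poles. For poles of bounded strength and a monotone inner solver with bounded steps, the answer is negative. In every dimension $n\ge5$, we construct a complementarity problem with a unique, strongly regular solution on which exponential tunneling never improves a local-nonglobal minimizer, however many poles it places at local minimizers of the successive tunneling functions. We also find the exact threshold for the factors $\exp(\|x-x^j\|^{-s})$ under the greedy rule, which puts each pole at a global minimizer over a closed region without solutions. If $s\ge n$ and the merit function grows at least like a positive power, the poles become dense in the region. If $s<n$, a wall of finite height can hold them off forever.

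**Key words:** Mixed complementarity problems, global optimization, tunneling method, deflation, Riesz potentials, greedy energy points.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $[l,u]$ be a possibly unbounded box. The *mixed complementarity problem* (MCP) asks for a point $x\in[l,u]$ with $F(x)^T(y-x)\ge0$ for all $y\in[l,u]$. The Fischer-Burmeister function turns it into a system $\Phi(x)=0$, and standard solvers decrease the merit function $\Psi:=\frac12\|\Phi\|^2$. They may therefore stop at a local-nonglobal minimizer $x^0$.

Kanzow [6] proposed to continue from such a point by the tunneling techniques of [4, 8], that is, by applying the solver to
$$\frac{\Phi(x)}{\|x-x^0\|}=0\qquad\text{or}\qquad \Phi(x)\exp\left(\frac1{\|x-x^0\|^2}\right)=0 .$$
His Algorithm 3.7 produces a minimizing sequence provided that every such phase reduces $\Psi$ by a fixed factor. His experiments slightly favour the second, exponential, function. He also reports the impression that tunneling is less reliable for larger problems.

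A single pole need not suffice. The natural improvement is to add another one whenever the solver is trapped again, and to keep the old ones, as deflation methods do with known solutions [2, 3]. For exponential tunneling this looks promising. Bounded level sets stay bounded, and every pole raises the floor of the current valley. One might expect any valley to overflow eventually.

We show that this depends on the dimension. For the factors $\exp(\|x-x^j\|^{-s})$, our results are as follows.

* Let $n>s+2$, and let the poles be placed at arbitrary local minimizers. If $\nabla\Psi$ is Lipschitzian and $\|\Phi\|$ grows at least linearly, a ball of radius $R$ never receives more than $O(R^s)$ poles (Theorem 3.2). On an explicit problem, no monotone solver with steps below a prescribed length ever crosses the wall around the solution (Theorem 4.3, Corollary 4.4).
* For the greedy rule, which always selects the lowest point outside the wall, the same failure occurs whenever $n>s$ (Theorem 4.3).
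* The last condition is sharp. If $n\le s$ and $\Psi$ grows at least like a positive power, greedy poles are dense in any closed search region without solutions (Theorem 5.2). Even then, our example requires a number of greedy poles that is exponential in $n$ (Proposition 5.3).

For the exponential function of [6], greedy poles thus fill the region in dimensions one and two, and can fail from dimension three on. From dimension five on, no choice of local minimizers helps on our example.

Practical failures of deflation are discussed in [12], but we know of no earlier result of the above kind. The closest mathematical work concerns the greedy energy points of López García and Saff [11] and López García [10]. There the points lie in a compact set, or the external field is scaled with their number. In tunneling, the field $\log\|\Phi\|$ is fixed and the points spread to infinity, which makes the case $s=n$ delicate. Lemma 3.1 is a quantitative form of Earnshaw's argument [1]. Bounding the density of charges by averaging is a familiar idea for Coulomb systems, see, e.g., Thoma [13].

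Section 2 states the method, and Section 3 bounds the number of poles. The counterexample is given in Section 4. Section 5 treats $s\ge n$, and Section 6 discusses the limits of our results.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\Delta$ for the Laplacian. The letter $C$ denotes constants that may change from line to line.

## 2 Tunneling with Retained Poles

We use the operator $\Phi$ from [6, Section 2], for which $\Psi$ is continuously differentiable. Its explicit form is needed only for finite $l_i$ and $u_i=+\infty$, where
$$\Phi_i(x)=\phi(x_i-l_i,F_i(x)),\qquad \phi(\xi,\eta):=\sqrt{\xi^2+\eta^2}-\xi-\eta .$$
Tseng [14] proved that
$$(2-\sqrt2)\,|\min\{\xi,\eta\}|\le|\phi(\xi,\eta)|\le(2+\sqrt2)\,|\min\{\xi,\eta\}|. \tag{1}$$
The function $\psi:=\frac12\phi^2$ is smooth away from the origin and positively homogeneous of degree two. Hence $\nabla\psi$ is globally Lipschitzian.

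Let $s\ge0$. We call $h\in C^2(0,\infty)$ a *pole function of order at most $s$* if $g(r):=-rh'(r)$ satisfies
$$g(r)>0,\qquad -s\,g(r)\le rg'(r)\le0\qquad(r>0). \tag{2}$$
Thus $g$ is nonincreasing, $r^sg(r)$ is nondecreasing, and $h(r)\to\infty$ as $r\to0$. We put $h(0):=+\infty$.

**Example 2.1** *The following functions satisfy (2):*

*(a) $h(r)=-\log r$, with $s=0$ (classical tunneling);*

*(b) $h(r)=r^{-s}$, $s>0$ (the exponential tunneling of [6] for $s=2$);*

*(c) $h(r)=\log(1+r^{-s})$, $s>0$ (the shifted deflation factor of [2]).*

Given poles $x^j$ and strengths $\lambda_j\in(0,1]$, define
$$U_k(x):=\sum_{j<k}\lambda_jh(\|x-x^j\|),\qquad T_k:=\Psi\,e^{2U_k}.$$
Any other fixed bound on the strengths can be absorbed into $h$. We mostly work with
$$Q:=\log\|\Phi\|,\qquad V_k:=Q+U_k=\tfrac12\log(2T_k).$$
The following method is meant to carry out Step (S.3) of [6, Algorithm 3.7].

**Algorithm 2.2** *(Tunneling with Retained Poles)*

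*(S.0) (Initialization) Choose a pole function $h$ and $\gamma\in(0,1)$. Let $x^0$ be a local minimizer of $\Psi$ with $\Psi(x^0)>0$, and set $k:=1$.*

*(S.1) (New Pole) Choose $\lambda_{k-1}\in(0,1]$.*

*(S.2) (Minimization) Find a local minimizer $x^k$ of $T_k$.*

*(S.3) (Test) If $\Psi(x^k)\le\gamma\Psi(x^0)$: STOP. Otherwise set $k\leftarrow k+1$ and go to (S.1).*

A finite or infinite sequence $\{x^j\}$ is *admissible* if each $x^j$ is a local minimizer of $T_j$ with $\Psi(x^j)>0$. Given an infinite closed set $G$ containing no solution, the sequence is *greedy on $G$* if each $x^j$ minimizes $T_j$ over $G$. This models a solver that searches $G$ perfectly. Infinite greedy sequences exist if $h\ge0$ and $\Psi$ has bounded level sets.

## 3 Sparsity of the Poles

In high dimension, every pole makes a negative contribution to $\Delta V_k$. At a local minimizer, the curvature of $\Psi$ has to compensate for all of these contributions.

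**Lemma 3.1** *Let $h$ have order at most $s$, and let $n>s+2$. Then $\Delta U_k\le0$ away from the poles. If $x$ is a local minimizer of $T_k$ with $\Psi(x)>0$, and $\nabla\Psi$ has Lipschitz constant $L$ near $x$, then*
$$\sum_{j<k}\lambda_j\frac{g(r_j)}{r_j^2}\le\frac{nL}{2(n-2-s)\Psi(x)},\qquad r_j:=\|x-x^j\|. \tag{3}$$

**Proof.** For $r=\|z\|>0$, we obtain from (2) that
$$\Delta h(\|z\|)=-\frac{rg'(r)+(n-2)g(r)}{r^2}\le-(n-2-s)\frac{g(r)}{r^2}.$$
This proves the first statement. Since $\log t\le t-1$, we have for small $d$
$$Q(x+d)-Q(x)\le\frac{\nabla\Psi(x)^Td}{2\Psi(x)}+\frac{L\|d\|^2}{4\Psi(x)} .$$
Hence the sum of $U_k(x+d)$ and the right-hand side has a local minimum at $d=0$. Its Laplacian there is nonnegative, that is, $\Delta U_k(x)+nL/(2\Psi(x))\ge0$. This gives (3). $\square$

**Theorem 3.2** *Let $h$ have order at most $s>0$, and let $n>s+2$. Assume that $\nabla\Psi$ is globally Lipschitzian and that $\liminf_{\|x\|\to\infty}\|\Phi(x)\|/\|x\|>0$. Then the poles of Algorithm 2.2 satisfy*
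$$\sum_{\|x^j\|\le R}\lambda_j\le CR^s\qquad(R\ge1),$$
*where $C$ does not depend on the choices made in (S.1) and (S.2).*

**Proof.** Every pole satisfies $\Psi(x^j)>\gamma\Psi(x^0)$. Therefore $\Psi(x^j)\ge c(1+\|x^j\|)^2$ for some $c>0$. Let $R\ge1$ and $J:=\{j\mid R\le1+\|x^j\|<2R\}$. The poles with indices in $J$ are at most $4R$ apart, and $g(r)/r^2$ is decreasing. For $k\in J$, inequality (3) at $x^k$ thus yields
$$\sum_{j\in J,\,j<k}\lambda_j\le \frac C{g(4R)}\le \frac{C(4R)^s}{g(1)} .$$
Since $\lambda_k\le1$, it follows that $\sum_{j\in J}\lambda_j\le CR^s$. Summation over dyadic values of $R$ completes the proof. $\square$

By (1), the assumptions on $\Psi$ and $\Phi$ hold for every linear complementarity problem with an $R_0$-matrix.

We next show that sparse poles exert a bounded total force. For $R>0$, let
$$J(R):=\{j\mid R\le\|x^j\|<2R\}.$$

**Lemma 3.3** *Let $h$ have order at most $s$. Assume that all poles satisfy $\|x^j\|\ge R_0\ge1$ and that*
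$$g(4R)\sum_{j\in J(R),\,j<i}\lambda_j\le C_0\qquad\text{for all }R\ge R_0,\ i\in J(R). \tag{4}$$
*Then $\|\nabla U_k\|\le C_1/R_0$ on $B(0,R_0/2)$ for all $k$, where $C_1:=4\cdot8^s(C_0+g(1))$.*

**Proof.** By (4) and $\lambda_i\le1$, we have $g(4R)\sum_{j\in J(R)}\lambda_j\le C_0+g(1)$. If $\|x\|\le R_0/2$ and $j\in J(R)$ with $R\ge R_0$, then $r:=\|x-x^j\|\ge R/2$. Consequently,
$$|h'(r)|=\frac{g(r)}r\le\frac{2g(R/2)}R\le\frac{2\cdot8^sg(4R)}R .$$
Now sum over $j\in J(R)$ and over $R=R_0,2R_0,4R_0,\dots$ $\square$

## 4 A Counterexample

Let $a\ge1$, $b\ge24a$ and $M>0$. Consider the MCP given by
$$F(x):=\frac{b^2+\|x\|^2}{a^2+\|x\|^2}\,x,\qquad l_i:=-M,\qquad u_i:=+\infty. \tag{5}$$
After a translation, this is a standard nonlinear complementarity problem. We have $\|F(x)\|=f(\|x\|)$ with $f(r):=r(b^2+r^2)/(a^2+r^2)$. This function has a wall near $r=a$ and a valley near $r=b$. Throughout this section,
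$$G:=\{x\mid\|x\|\ge a\}.$$

**Lemma 4.1** *Given $n$, $a$ and $b$, the following statements hold for all sufficiently large $M$:*

*(a) The origin is the only solution, and it is strongly regular. For $r=\|x\|\ge a$,*
$$\tfrac14\,(r+b^2/r)\le\|\Phi(x)\|\le4\,(r+b^2/r). \tag{6}$$

*(b) $Q(y)\ge Q(x)+\frac14$ whenever $3a\le\|y\|\le4a$ and $7a\le\|x\|\le8a$.*

*(c) If $n\ge3$, then $\Delta Q(x)<0$ for $3a\le\|x\|\le b/3$.*

*(d) Near each $x$ with $\|x\|\ge b/3$, the gradient $\nabla\Psi$ has a Lipschitz constant $L$ that depends only on $n$.*

**Proof.** We have $F_i(x)-x_i\le b^2/(2a)$. For $M\ge b^2/(2a)$, it follows that $\min\{x_i+M,F_i(x)\}=F_i(x)$. Hence (1) gives $\frac12f(r)\le\|\Phi(x)\|\le4f(r)$ for all $x$, which proves uniqueness and (6). The origin is interior to the box and $F'(0)=(b/a)^2I$, so it is strongly regular.

For $3a\le r\le b/3$, we have
$$\kappa(r):=\frac{rf'(r)}{f(r)}=-1+\frac{2a^2}{a^2+r^2}+\frac{2r^2}{b^2+r^2}\le-\frac35,\qquad r\kappa'(r)\le\frac{4r^2}{b^2}\le\frac49 .$$
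Thus $\log f$ decreases on this interval, and it drops by at least $\frac35\log\frac74>\frac14$ between $4a$ and $7a$. For $n\ge3$, we also obtain
$$r^2\,\Delta\log f(\|x\|)=r\kappa'(r)+(n-2)\kappa(r)\le\tfrac49-\tfrac35<0 .$$
As $M\to\infty$, the operator $\Phi$ converges to $-F$ in $C^2(B(0,b))$. This proves (b) and (c).

Finally, write $F(x)=x+(b^2-a^2)x/(a^2+\|x\|^2)$. For $\|x\|\ge b/4$, this gives $\|F(x)\|\le C\|x\|$, $\|F'(x)\|\le C$ and $\|F''(x)\|\le C/\|x\|$, with $C$ depending only on $n$. Moreover,
$$\nabla\Psi(x)=v(x)+F'(x)^Tw(x),\qquad (v_i(x),w_i(x)):=\nabla\psi(x_i+M,F_i(x)).$$
In this region, $v$ and $w$ have local Lipschitz constants at most $C$, and $\|w(x)\|\le2\|\Phi(x)\|\le C\|x\|$. Statement (d) follows. $\square$

From now on, $M$ is chosen as in Lemma 4.1. A *descent sequence* for $T_k$ is a sequence $\{y^i\}$ with
$$T_k(y^{i+1})\le T_k(y^i),\qquad\|y^{i+1}-y^i\|\le a .$$
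The directions are arbitrary, and $a$ may be as large as we like. Continuous descent paths are covered by subdivision. Runs of [6, Algorithm 3.1] are covered if $a$ is at least the bound on $\|d^k\|$ in its Step (S.3).

We say that *the wall holds for $T_k$* if every descent sequence with $\|y^0\|\ge8a$ satisfies $\|y^i\|>4a$ for all $i$. This is the case if
$$U_k\text{ is finite on }B(0,8a)\text{ and oscillates there by less than }\tfrac14 . \tag{7}$$
Indeed, a sequence entering $B(0,4a)$ first visits the annulus $7a\le\|x\|\le8a$ and later the annulus $3a\le\|x\|\le4a$. By Lemma 4.1 (b) and (7), $V_k$ would be larger at the later point.

For $n-2\le s<n$, Lemma 3.1 is not available. We replace it by the following classical identity, cf. Lieb [9].

**Lemma 4.2** *Let $0<s<n$, and let $\nu$ be the probability measure with density proportional to $(1+\|w\|^2)^{s/2-n}$. Then*
$$\int\|z+Rw\|^{-s}\,d\nu(w)=(R^2+\|z\|^2)^{-s/2}\qquad(z\in\mathbb R^n,\ R>0).$$

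**Proof.** By scaling, let $R=1$. The integral of $\|\xi-\eta\|^{-s}$ over $\eta$ in the unit sphere of $\mathbb R^{n+1}$ is finite and has the same value for all $\xi$ in that sphere. Under stereographic projection, the distance becomes $2\|z-w\|(1+\|z\|^2)^{-1/2}(1+\|w\|^2)^{-1/2}$, and the surface element becomes $2^n(1+\|w\|^2)^{-n}dw$. This gives the identity up to a constant factor. At $z=0$, the substitution $w\mapsto w/\|w\|^2$ shows that the factor is one. $\square$

We can now prove our first main result. Note that the problem does not depend on the number of poles.

**Theorem 4.3** *Consider problem (5) with poles $x^0,\dots,x^{k-1}$ of strengths in $(0,1]$, in either of the following situations:*

*(i) $h$ has order at most $s$, $n>s+2$, and the poles form an admissible sequence with $\|x^j\|\ge3a$;*

*(ii) $h(r)=r^{-s}$, $0<s<n$, and the poles form a greedy sequence on $G$.*

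*There is a constant $K$, depending only on $n$, $s$ and $h$, such that for $b\ge Ka$ all poles satisfy $\|x^j\|\ge16a$ and the wall holds for $T_k$.*

**Proof.** It suffices to verify the assumptions of Lemma 3.3 with $R_0=cb$, where $c>0$ and $C_0$ depend only on $n$, $s$ and $h$. For large $K$, we then have $R_0\ge16a$ and $16aC_1/R_0<\frac14$, which implies (7).

*Case (i).* By Lemmas 3.1 and 4.1 (c), we have $\Delta V_j<0$ at every point with $3a\le\|x\|\le b/3$ that is not a pole. No such point is a local minimizer of $T_j$. Hence $\|x^j\|>R_0:=b/3$ for all $j$.

By Lemma 4.1 (d), inequality (3) applies at each pole. If $i\in J(R)$, then $\Psi(x^i)\ge R^2/32$ by (6), and $\|x^i-x^j\|\le4R$ for $j\in J(R)$. This gives (4) with $C_0=256nL/(n-2-s)$.

*Case (ii).* Define $\tilde Q:=Q$ on $G$ and $\tilde Q:=\log(4(a+b^2/a))$ outside $G$. By (6), $\tilde Q$ is lower semicontinuous and coercive, and
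$$\tilde Q(y)\le\log\big(4(\|y\|+b^2/\|y\|)\big)\qquad(y\ne0).$$
Fix $i<k$, and let $x$ minimize $\tilde Q+U_i$ over $\mathbb R^n$. Put
$$t:=\max\{\|x\|,a\},\qquad P:=\max\{\|x\|,b\},\qquad \xi:=x/P .$$
Since $b\le P$, we have
$$\int\tilde Q(x+Pw)\,d\nu(w)\le\log(4P)+\int\log\big(\|\xi+w\|+\|\xi+w\|^{-1}\big)\,d\nu(w).$$
The last integral is bounded uniformly for $\|\xi\|\le1$, because the density of $\nu$ is bounded and decays like $\|w\|^{s-2n}$. Also, $\tilde Q(x)\ge\log((t+b^2/t)/4)$.

The minimum of $\tilde Q+U_i$ does not exceed its $\nu$-average over the points $x+Pw$. With $r_j:=\|x-x^j\|$, Lemma 4.2 therefore gives
$$\log\frac{t+b^2/t}{P}+\sum_{j<i}\lambda_j\Big(r_j^{-s}-(P^2+r_j^2)^{-s/2}\Big)\le C_2, \tag{8}$$
where $C_2$ depends only on $n$ and $s$. Every term on the left is nonnegative.

Let $R_0:=e^{-C_2}b\le b$, and take $K$ so large that $R_0>a$. If $\|x\|\le b$, then (8) gives $b/t\le e^{C_2}$. In all cases, $\|x\|\ge R_0$. In particular $x\in G$, so the minimum of $V_i$ over $G$ equals the minimum of $\tilde Q+U_i$ over $\mathbb R^n$. We may therefore take $x=x^i$, and obtain $\|x^i\|\ge R_0$.

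If $i,j\in J(R)$ and $j<i$, then $P\ge R$ and $r_j\le4R$. Hence
$$r_j^{-s}-(P^2+r_j^2)^{-s/2}\ge(4R)^{-s}\big(1-(17/16)^{-s/2}\big).$$
Since $g(r)=sr^{-s}$, inequality (4) follows from (8). $\square$

**Corollary 4.4** *Let $h$ have order at most $s$, let $n>s+2$, and let $b/a$ be sufficiently large. Apply Algorithm 2.2 to problem (5), where $x^0$ minimizes $\Psi$ over $G$. Suppose that each $x^k$ is a term or an accumulation point of a descent sequence for $T_k$ that starts within distance $8a$ of an earlier pole, or at any other point of norm at least $8a$. Then the algorithm never stops in (S.3), and none of these descent sequences contains a point $y$ with $\Psi(y)<\Psi(x^0)$.*

**Proof.** Comparison with a point of norm $b$ in (6) shows that $\|x^0\|\ge b/32\ge3a$. Thus $x^0$ is a local-nonglobal minimizer.

Suppose that $x^0,\dots,x^{k-1}$ satisfy Theorem 4.3 (i). Then these poles have norm at least $16a$, so every permitted starting point has norm at least $8a$. Since the wall holds for $T_k$, all inner iterates and $x^k$ have norm at least $4a$. The assertion follows by induction, because $\Psi\ge\Psi(x^0)$ on $G$. $\square$

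The corollary covers classical tunneling for $n\ge3$ and exponential tunneling for $n\ge5$. Any number of restarts may be tried at each stage.

## 5 Poles of Order at Least $n$

In this section, $h(r)=r^{-s}$ with $s\ge n$, and all strengths equal one. We show that the condition $s<n$ in Theorem 4.3 (ii) cannot be relaxed.

The case $s=n$ requires an energy bound with the exact leading constant. This constant is known [5, 7]. We include a proof because we also need the size of the remainder.

**Lemma 5.1** *Any $N$ distinct points $y^1,\dots,y^N\in B(0,R)$ satisfy*
$$\sum_{i<j}\|y^i-y^j\|^{-n}\ge\tfrac12N(N-1)(\log N-n^2-1)R^{-n}.$$

**Proof.** By scaling, let $R=1$. Denote by $\omega$ the volume of the unit ball, and by $\chi(t)$ the volume of the intersection of two unit balls whose centres are at distance $t$. Fubini's theorem gives $\int_0^\infty\chi(t)t^{n-1}dt=\omega/n$. The substitution $t=\|y-z\|/r$ then yields
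$$\|y-z\|^{-n}=\frac n\omega\int_0^\infty\operatorname{vol}\big(B(y,r)\cap B(z,r)\big)\,r^{-2n-1}dr .$$
Apply the Cauchy-Schwarz inequality on $B(0,1+r)$ to the sum of the indicator functions of the balls $B(y^i,r)$. We obtain
$$\sum_{i\ne j}\operatorname{vol}\big(B(y^i,r)\cap B(y^j,r)\big)\ge\frac{N^2\omega r^{2n}}{(1+r)^n}-N\omega r^n .$$
Integrating over $N^{-1/n}\le r\le1$ only, and using $(1+r)^{-n}\ge1-nr$, we get
$$\sum_{i\ne j}\|y^i-y^j\|^{-n}\ge N^2(\log N-n^2-1).$$
This implies the assertion, which is trivial if the last factor is negative. $\square$

**Theorem 5.2** *Let $s\ge n$, and let $G$ be any infinite closed set on which $\|\Phi(x)\|\ge c(1+\|x\|)^\alpha$ for some $c,\alpha>0$. Then every infinite greedy sequence on $G$ with $h(r)=r^{-s}$ and unit strengths is dense in $G$.*

**Proof.** Suppose not. After a translation, we have $0\in G$ and $\|x^j\|\ge d>0$ for all $j$. Put
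$$m_k:=V_k(x^k)=\min_GV_k,\qquad A_k:=\sum_{j<k}\|x^j\|^{-s}.$$
Comparison with the origin gives
$$m_k\le Q(0)+A_k. \tag{9}$$

For $s>n$, the usual separation argument applies, cf. [11]. Since $Q$ is bounded below on $G$, (9) shows that $x^0,\dots,x^k$ have mutual distances at least $\delta_k:=\min\{d,(A_k+C)^{-1/s}\}$. Integration over the balls of radius $\delta_k/2$ around these points yields
$$A_k\le C\delta_k^{-n}\int_{\|y\|\ge d/2}\|y\|^{-s}dy\le C(1+A_k)^{n/s}.$$
Hence $\{A_k\}$ is bounded. By (9) and the growth assumption, the infinite sequence $\{x^k\}$ is bounded and uniformly separated, which is impossible.

For the rest of the proof, let $s=n$. We first consider only a finite initial segment of the sequence. All constants will be independent of its length. Let $N(r)$ be the number of its points in $B(0,r)$, and put
$$\rho(r):=N(r)/r^n,\qquad\bar\rho:=\sup_{r>0}\rho(r).$$
Fix $R$ with $N:=N(R)\ge1$. Let $k_1<\dots<k_N$ be the indices of the poles in $B(0,R)$, and write $y^i:=x^{k_i}$. Define
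$$\mu_i:=m_{k_i}-\sum_{j<k_i,\ \|x^j\|>R}(\|x^j\|+R)^{-n},\qquad\bar Q:=\frac1N\sum_{i=1}^NQ(y^i).$$

*Step 1: A lower bound for $\mu_N$.* A pole $x^j$ outside $B(0,R)$ contributes at least $(\|x^j\|+R)^{-n}$ to the potential at every point of this ball. Furthermore, the greedy rule gives $V_{k_q}(y^i)\ge m_{k_q}$. For $q\le i$, it follows that
$$\mu_i\ge\mu_q+\sum_{q\le j<i}\|y^i-y^j\|^{-n},\qquad \mu_i\ge Q(y^i)+\sum_{1\le j<i}\|y^i-y^j\|^{-n}. \tag{10}$$
Let $S_p$ be the mean of the last $p$ numbers $\mu_i$. Let $E_p$ be the sum of $\|y^i-y^j\|^{-n}$ over all unordered pairs among the last $p$ points.

For $2\le p\le N$, take $q=N-p+1$ and sum the first inequality in (10) over $i\ge q$. This gives $pS_p\ge p\mu_q+E_p$. Since $\mu_q=pS_p-(p-1)S_{p-1}$, we obtain
$$S_{p-1}-S_p\ge\frac{E_p}{p(p-1)} .$$
The second inequality in (10) gives $S_N\ge\bar Q+E_N/N$. As $\mu_N=S_1$, Lemma 5.1 implies
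$$\mu_N\ge\bar Q+\frac{\log N!+(N-1)\log N-CN}{2R^n}\ge\bar Q+\frac{N(\log N-C)}{R^n}.$$
In other words,
$$\mu_N\ge\bar Q+\rho(R)\big(n\log R+\log\rho(R)-C\big). \tag{11}$$

*Step 2: An upper bound for $\mu_N$.* From (9) and $t^{-n}-(t+R)^{-n}\le nRt^{-n-1}$, we get
$$\mu_N\le Q(0)+\sum_{\|x^j\|\le R}\|x^j\|^{-n}+nR\sum_{\|x^j\|>R}\|x^j\|^{-n-1}.$$
By partial summation, the first sum equals $\rho(R)+n\int_d^R\rho(r)\,dr/r$, and the second is at most $(n+1)\bar\rho/R$. Therefore
$$\mu_N\le Q(0)+C\bar\rho+n\int_d^R\rho(r)\,\frac{dr}r . \tag{12}$$

*Step 3: The density is bounded.* For a finite segment, $\rho$ attains its supremum at some $R\ge d$. We use this radius in (11) and (12), and bound $\rho$ by $\bar\rho$ in the integral. The terms $n\bar\rho\log R$ cancel, leaving
$$\bar\rho\log\bar\rho\le C(1+\bar\rho).$$
Thus $\bar\rho$ is bounded independently of the segment. Consequently, $\bar\rho$ is finite for the entire sequence, and $\|x^k\|\to\infty$. Steps 1 and 2 now apply to the entire sequence.

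*Step 4: The contradiction.* Let $\rho^*:=\limsup_{r\to\infty}\rho(r)$ for the entire sequence. By (12),
$$\mu_N\le(n\rho^*+o(1))\log R\qquad(R\to\infty). \tag{13}$$
If $\rho^*=0$, take $R=\|x^k\|$ and let $k\to\infty$. By (10), we have $\mu_N\ge Q(x^k)\ge\alpha\log R-C$, contrary to (13).

If $\rho^*>0$, let $R\to\infty$ in such a way that $\rho(R)\to\rho^*$. At most $\bar\rho R^{n/2}$ of the $N=\rho(R)R^n$ poles lie in $B(0,\sqrt R)$. Hence $\bar Q\ge(\alpha/2-o(1))\log R$, and (11) gives
$$\mu_N\ge(n\rho^*+\alpha/2-o(1))\log R .$$
This again contradicts (13). $\square$

For problem (5) and $s\ge n$, the greedy poles therefore come arbitrarily close to the sphere $\|x\|=a$, however high the wall is. The next result shows that this takes exponentially many poles.

**Proposition 5.3** *Let $s\ge n$, and consider problem (5) with $b\ge2\cdot10^6a$. For every greedy sequence on $\{x\mid\|x\|\ge a\}$ with $h(r)=r^{-s}$ and unit strengths, the wall holds for $T_k$ as long as $k\le b^{n/2}$.*

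**Proof.** Let $i\le b^{n/2}$. By comparing volumes, we see that $i$ balls of radius $\sqrt b$ do not cover the annulus $b\le\|z\|\le3b$. Hence this annulus contains a point $z$ with $U_i(z)\le i\,b^{-s/2}\le1$. The greedy rule and (6) give
$$\|\Phi(x^i)\|\le e\,\|\Phi(z)\|\le40b .$$
Using (6) again, we obtain $\|x^i\|\ge b/160$. For $k\le b^{n/2}$, it follows that on $B(0,8a)$
$$0\le U_k\le b^{n/2}(b/320)^{-s}\le(320/\sqrt b)^n<\tfrac14 .$$
Thus (7) is satisfied. $\square$

## 6 Final Remarks

Poles of order $s<n$ act over such long distances that they can lift a wall together with the valley next to it. Under the greedy rule, filling is guaranteed precisely when $s\ge n$, and it can then take exponentially many poles. This supports the reservation in [6] about larger problems, although we do not claim that it explains the individual failures reported there.

Two restrictions in Section 4 cannot simply be dropped. A step of unrestricted length may land on the solution by chance, and a single pole of unrestricted strength opens a descent path along the segment to the solution. Our results also do not cover poles placed at saddle points or at prematurely stopped iterates. Theorem 5.2 concerns an idealized rule and is not a convergence theorem for a practical method.

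We leave open what arbitrary local minimizers can achieve when $n-2\le s<n$. For exponential tunneling, these are the dimensions three and four. It would also be interesting to know whether a linear complementarity problem can replace (5).
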